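# HOW FAR CALIBRATION REACHES: SHARP RATES FOR REUSING FEEDBACK AT EVERY HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A response model fitted on short action paths is often deployed on longer ones. For orthogonal responses on a finite directed graph, a recent theorem decides when the minimax decision risk over all paths tends to zero. We determine the size of that risk for every model class, every number $n$ of calibration repeats and every horizon $H$ beyond the calibration length. Up to constant factors in risk and sample size, it is governed by a semidefinite program whose size does not depend on $H$. At infinite horizon we obtain an explicit bound in terms of the weights and separations of return types, with an optimal separation exponent. Without prior restrictions on the $r$-dimensional responses, the risk has order $\min\{1,H^{r-1}/\sqrt n\}$ on every graph with a cycle. Semialgebraic classes obey a trichotomy. Their risk is exponentially small, or has order $n^{-1/2}$ at all horizons, or follows a piecewise power law in $(n,H)$. In the last case learning succeeds exactly when $H^{2\alpha}=o(n)$, for a rational exponent $\alpha\in[1,r-1]$, and every such exponent occurs. None of these results assumes observability or compactness.

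## 1 INTRODUCTION

A rule that corrects cached futures is calibrated on short action paths and then used on long ones. Its user has a data budget and a planning horizon, and needs to know whether the first is enough for the second. An asymptotic yes-or-no answer for unbounded horizons does not settle this.

Take two systems in which one action slowly rotates a chain of $r$ coordinates, each coupled to the next with strength $s$. The task reads the first coordinate, and the systems differ only in the sign of the last coupling. Short paths separate them by about $s^{r-1}$, yet after about $1/s$ steps they can call for opposite decisions with a constant margin. Planning to horizon $H$ can therefore require $H^{2(r-1)}$ calibration repeats, whereas adding one error per step suggests $H^2$. We prove that no class of orthogonal responses on a finite graph is harder than this example.

The starting point is the main theorem of Anonymous (2026, Theorem 4.2). For a compact class, it shows that all-path risk vanishes if and only if finitely many irreducible *return types* matter at each positive task precision. Our Theorem 4.2 contains that criterion and supplies rates on both sides of it. The table compares the guarantees for the same observation bank and a fixed noise variance.

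| Class | Anonymous (2026) | This paper |
|---|---|---|
| General | Consistency criteria for compact classes | Two-sided risk formula in $(n,H)$ |
| Finitely many types at each precision | Risk tends to zero | Explicit rate from weights and separations |
| Semialgebraic, finitely many visible types | Unspecified Hölder exponent, or $n^{-1/2}$ under full observability | Order $n^{-1/2}$, or exponentially small |
| Semialgebraic, infinitely many visible types | Positive floor at $H=\infty$, and rates for planar examples | Exact order in $(n,H)$ for every class |
| All orthogonal responses, graph with a cycle | Positive floor at $H=\infty$ | Order $\min\{1,H^{r-1}/\sqrt n\}$ |

The main obstacle is the maximum over exponentially many noncommuting paths. We replace it with one quadratic form per vertex and lose only a constant factor, uniformly in the horizon. This is possible because orthogonal maps preserve volume. The inertia ellipsoid of an almost invariant convex body is then almost invariant, with an error of the same order. The resulting certificate makes the risk accessible to real algebraic geometry. It also shows that return types at separation $\kappa$ reveal their full effect within $O(1/\kappa)$ steps.

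## 2 RELATED WORK

**Calibration under reuse.** The model, return types and task weights come from Anonymous (2026). We also use that paper's root coordinates, its componentwise removal of weak types, and its averaging argument for an unmatched type. Its Theorem E.1 expresses consistency under changing deployment through a modulus of pathwise disagreement. Reducing risk to such a modulus is classical (Donoho & Liu, 1991). Our contribution is to evaluate the worst-path disagreement.

**Quadratic certificates.** Matrix inequalities that bound the distance between two systems appear as bisimulation functions in Girard & Pappas (2007). For general switched systems, quadratic norms can lose a dimension-dependent factor at every step (Blondel et al., 2005). For isometries of symmetric spaces, Breuillard & Fujiwara (2018, Proposition 1.8) bound the growth rate below by a constant times the square of the minimal displacement, when that displacement is small. We need a linear comparison. We obtain it from the inertia, or Binet–Legendre, ellipsoid, whose stability under changes of norm is known (Matveev & Troyanov, 2012).

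**Polynomial growth of products.** Colbrook & Stepaniants (2026, Theorem 2.1) prove a uniform $O(H^{m-1})$ bound for products of bounded $m\times m$ matrices with joint spectral radius one, answering a conjecture of Epperlein & Wirth (2023). Lemma B.1 is a direction-by-direction version for orthogonal maps on a graph. Applying a bound of this kind directly to a pair of models gives exponent $2r-1$. The sharp exponent $r-1$ needs the further argument of Appendix B.2.

**Nearby frequencies.** With one action, responses are exponential sums. Colliding frequencies cause polynomial error amplification (Batenkov et al., 2019), while separated frequencies are resolved on a window inversely proportional to their gap (Ingham, 1936). Our hard example is a frequency cluster, and Lemma B.4 is an Ingham-type statement for noncommuting returns.

## 3 PROBLEM AND RESPONSE MODEL

Let $G=(V,E)$ be a finite directed multigraph with $v$ vertices, all reachable from a root $o$. A model $T$ assigns a matrix $T_a\in O(r)$, $r\ge2$, to each edge. Paths compose by $T_{pq}=T_qT_p$. The learner knows a nonempty class $\mathcal K\subset O(r)^E$ containing $T$, and a unit task vector $c$.

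A query consists of a root path $p$ and a unit fact $e\in\mathbb R^r$. Its score is $c^\top T_pe$. The learner outputs a sign and pays $|c^\top T_pe|$ if that sign is wrong.

Put $L=(r+1)v$. Let $\Psi(T)\in\mathbb R^D$ list the entries of $c^\top T_p$ over all root paths with $|p|\le L$. Each entry is observed $n$ times with independent $N(0,\sigma^2)$ noise. A sufficient statistic is

$$\overline Y=\Psi(T)+tZ,\qquad t=\sigma/\sqrt n,\qquad Z\sim N(0,I_D).$$

For $L\le H\le\infty$, define

$$\mathcal R_{n,H}=\inf_{\text{learners}}\ \sup_{T\in\mathcal K}\ \sup_{|p|\le H,\ \|e\|=1}\mathbb E_T\,\mathrm{Regret}.$$

Learners may randomize. The risk in Theorem 4.2 of Anonymous (2026) is $\mathcal R_{n,\infty}$.

Two models have a calibration distance and a deployment distance:

$$\delta(T,S)=\|\Psi(T)-\Psi(S)\|,\qquad d_H(T,S)=\sup_{p:o\to *,\ |p|\le H}\|c^\top(T_p-S_p)\|.$$

They satisfy $d_L\le\delta\le\sqrt D\,d_L$. Unmarked norms are Euclidean or operator norms. Constants in $\lesssim$ and $\asymp$ depend only on $G$ and $r$ unless stated otherwise.

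## 4 FINITE CALIBRATION AND THE PRICE OF THE HORIZON

### 4.1 TYPES, SEPARATION AND CERTIFICATES

In each strongly connected component $\mathcal C$, fix a base vertex $z$ and shortest paths $u_x:z\to x$ and $w_x:x\to z$. The *marked returns* are $u_xw_x$ for $x\in\mathcal C$, and $u_xaw_y$ for internal edges $a:x\to y$. Their matrices decompose $\mathbb R^r$ orthogonally into irreducible subspaces. A *type* $\pi$ is the tuple obtained on one such subspace, up to orthogonal conjugation.

Let $P_\pi(T)$ project onto all copies of $\pi$ in $T$. Define weights, catalogues and the critical weight by

$$a_{\mathcal C}(T,\pi)=\sup_{q:z\to *}\|c^\top T_qP_\pi(T)\|,\qquad \mathcal F_{\mathcal C}(\tau)=\{\pi: a_{\mathcal C}(T,\pi)>\tau\text{ for some }T\in\mathcal K\},$$

$$\tau_*=\inf\{\tau\ge0:\text{every }\mathcal F_{\mathcal C}(\tau)\text{ is finite}\}.$$

Types in $\mathcal F_{\mathcal C}(0)$ are *visible*. The criterion of Anonymous (2026) is $\tau_*=0$.

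For two types of one component, possibly equal, let $\operatorname{sep}(\pi,\pi')$ be the least positive singular value of

$$X\longmapsto\big(\pi(\ell)X-X\pi'(\ell)\big)_{\ell\text{ marked}}$$

in Frobenius norms, or $\infty$ if this map is zero. Put

$$\kappa(\tau)=\min\Big\{1,\ \inf_{\mathcal C}\ \inf_{\pi,\pi'\in\mathcal F_{\mathcal C}(\tau)}\operatorname{sep}(\pi,\pi')\Big\}.$$

Then $\kappa(\tau)>0$ exactly when all catalogues at level $\tau$ are finite. Indeed, an infinite catalogue contains arbitrarily close inequivalent tuples of one dimension. For these the map is injective by Schur's lemma, and nearly annihilates $X=I$.

Finally, set $h=(c;-c)\in\mathbb R^{2r}$ and $B=(I;I)\in\mathbb R^{2r\times r}$. For a pair of models write $M_a=T_a\oplus S_a$, and define

$$\gamma_H(T,S)^2=\inf\Big\{\operatorname{tr}(B^\top Q_oB):\ Q_x\succeq hh^\top,\quad M_a^\top Q_yM_a\preceq\big(1+\tfrac1H\big)Q_x\Big\}.\tag{1}$$

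The constraints range over all vertices $x$ and edges $a:x\to y$, with $1/\infty=0$. This semidefinite program has $v$ symmetric unknowns of size $2r$.

**Lemma 4.1 (Comparison of horizons).** *Let $T,S\in O(r)^E$ and $L\le H\le\infty$.*

*(i) For finite $H$, $d_H(T,S)\lesssim H^{r-1}\delta(T,S)$ and $d_{2H}(T,S)\lesssim d_H(T,S)$.*

*(ii) $d_H(T,S)\asymp\gamma_H(T,S)$.*

*(iii) If $T,S\in\mathcal K$ and $\kappa(\tau)>0$, then $d_\infty(T,S)\lesssim\tau+d_{C/\kappa(\tau)}(T,S)$, where $C=C(G,r)\ge L$.*

### 4.2 THE RISK AT EVERY HORIZON

Discount the certificate of each pair according to how easily the data distinguish that pair:

$$W_H(t)=\sup_{T,S\in\mathcal K}\gamma_H(T,S)\exp\big(-\delta(T,S)^2/t^2\big).$$

**Theorem 4.2 (Sharp calibration under reuse).** *Let $\mathcal K\subset O(r)^E$ be nonempty, $n\ge1$ and $L\le H\le\infty$.*

*(a) The risk satisfies*

$$W_H(2t)\ \lesssim\ \mathcal R_{n,H}\ \lesssim\ W_H(4t).\tag{2}$$

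*One estimator attains the upper bound for all $H$.*

*(b) For finite $H$, $\mathcal R_{n,H}\lesssim H^{r-1}t$. At infinite horizon,*

$$\frac{\tau_*}{4}\ \le\ \mathcal R_{n,\infty}\ \lesssim\ \inf_{\tau\ge0}\Big\{\tau+\frac{t}{\kappa(\tau)^{r-1}}\Big\}.\tag{3}$$

*In particular, $\lim_n\mathcal R_{n,\infty}\asymp\tau_*$.*

*(c) If $\mathcal K$ is semialgebraic, exactly one of the following cases holds. The estimates apply for all sufficiently small $t$, uniformly in $H$, with constants that may also depend on $\mathcal K$ and $c$.*

1. *$\Psi(\mathcal K)$ is finite. Then $\mathcal R_{n,H}$ is zero or $\exp(-\Theta(t^{-2}))$.*
2. *$\Psi(\mathcal K)$ is infinite and there are finitely many visible types. Then $\mathcal R_{n,H}\asymp t$.*
3. *There are infinitely many visible types. Then*

$$\mathcal R_{n,H}\asymp t^{\phi(\beta)},\qquad \beta=\frac{\log H}{\log(1/t)},\tag{4}$$

*where $\phi$ is continuous, nonincreasing and piecewise linear, has finitely many pieces with rational coefficients, and satisfies*

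$$(1-(r-1)\beta)_+\le\phi(\beta)\le(1-\beta)_+.$$

*In case 3, let $1/\alpha$ be the first zero of $\phi$. Then $\alpha\in[1,r-1]$ is rational. For fixed $\sigma$ and any horizons $H_n\ge L$,*

$$\mathcal R_{n,H_n}\to0\quad\Longleftrightarrow\quad H_n^{2\alpha}/n\to0.\tag{5}$$

Setting $\tau_*=0$ in (b) recovers the earlier criterion. Taking $\tau=0$ in (3) gives rate $n^{-1/2}$ on the prescribed bank for any class with finitely many visible types. Part (c) exhibits a gap: a semialgebraic class that can be learned up to horizon $\sqrt n$ can be learned on all paths at rate $n^{-1/2}$.

**Why a quadratic form suffices.** Discounted worst-path response defines a convex body at each vertex. An edge carries its source body into a $1+O(1/H)$ dilation of its target body. Rounding these bodies to arbitrary comparable ellipsoids would cost a constant factor per edge. Their second-moment matrices respect both inclusion and volume-preserving maps, so they keep the $1+O(1/H)$ factor (Appendix B.3).

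**Why the exponent is $r-1$.** Order the $r$ directions at a vertex by how strongly short paths expose them. Each transfer to a more visible direction can occur at any of $H$ times, and there are at most $r-1$ transfers. Accumulating model error appears to cost one more factor of $H$. Orthogonality removes it: a rotation cannot move the least visible direction alone, and a reflection of that direction need only be charged once (Appendix B.2).

**Why separation replaces the horizon.** A quadratic form that is invariant up to $1/H$ lies within $O(1/(\kappa H))$ of an exactly invariant one. Paths of length $O(1/\kappa)$ therefore control all longer paths on the retained types. The remaining types contribute $O(\tau)$ (Appendix B.4).

### 4.3 ONE CHAIN ATTAINS THE EXPONENTS

**Proposition 4.3 (Sharpness).**

*(a) If $G$ contains a directed cycle and $\mathcal K=O(r)^E$, then $\mathcal R_{n,H}\asymp\min\{1,H^{r-1}t\}$.*

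*(b) On the one-loop graph, the exponent $r-1$ in (3) cannot be lowered for any $r\ge2$. For odd $r$ and each $b>0$, there is a compact class with $\kappa(\tau)\gtrsim\tau^b$ on $(0,1]$ and*

$$\mathcal R_{n,\infty}\asymp t^{1/(1+b(r-1))}\qquad(t\to0),$$

*with constants also depending on $b$.*

*(c) Every rational $\alpha\in[1,r-1]$ occurs in (5) for a compact semialgebraic class on two vertices.*

All three constructions use the chain from the introduction (Appendix C). Part (b) shows that learnable compact classes can have any exponent in $(0,1)$. Thus the trichotomy fails without semialgebraicity.

### 4.4 HOW PROBES AND OBSERVABILITY CHANGE THE RATE

Call $\mathcal K$ *uniformly observable* if, for some $s_*>0$, every model, vertex $x$ and vector $\xi$ satisfy

$$\max_{q:x\to *,\ |q|\le rv-1}|c^\top T_q\xi|\ge s_*\|\xi\|.$$

**Corollary 4.4 (Adaptive probes and observable classes).** *(a) Suppose a learner makes $N$ adaptive scalar queries, with unit facts, root paths of length at most $L'\ge L$, and independent $N(0,\sigma^2)$ noise. Its worst-case regret at horizon $H$ is at least a constant times*

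$$W_H\Big(\frac{\sigma}{C\,(L')^{r-1}\sqrt N}\Big),\qquad C=C(G,r).$$

*(b) A uniformly observable class in case 3 of Theorem 4.2 has $\mathcal R_{n,H}\asymp\min\{1,Ht\}$ for small $t$, with class-dependent constants.*

By (a), adaptive probes of bounded length improve on the prescribed bank only by constant factors in risk and sample size. Part (b) extends the planar return rate of Anonymous (2026, Proposition 4.3) to every uniformly observable semialgebraic class that fails the type criterion.

## 5 DISCUSSION AND LIMITATIONS

Failure of the type criterion has a polynomial price. A budget much larger than $H^{2(r-1)}$ always suffices, and each semialgebraic class has its own exact exponent. Exponents above one arise only through weak observability.

The graph remains finite and the responses orthogonal. The certificate proof uses preservation of volume. Without it, even products with contractive diagonal blocks can grow irregularly (Morris, 2021), and we make no claim for that setting. One constant comes from a compactness argument, so the dependence on $r$ and $G$ is not explicit. Program (1) is small, but the supremum over $\mathcal K$ and the estimator may be expensive to compute. For general classes, the two sides of (2) differ by a factor of four in sample size. For semialgebraic classes with infinite $\Psi(\mathcal K)$, they have the same order.

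## A TECHNICAL SOURCES AND SCOPE

The proofs use the following standard facts.

**(A1) Rounding** (John, 1948). For every seminorm $\nu$ on $\mathbb R^m$ there is a symmetric $A\succeq0$ with $\nu(\xi)\le\|A\xi\|\le\sqrt m\,\nu(\xi)$.

**(A2) Compact groups** (Bröcker & tom Dieck, 1985). A nonempty closed subsemigroup of $O(m)$ is a group. Orthogonal representations of a compact group with equal characters are orthogonally equivalent. We also use Schur's lemma and Schur orthogonality.

**(A3) Semialgebraic geometry** (Bochnak et al., 1998; van den Dries, 1998). First-order formulas in semialgebraic data define semialgebraic sets. An infinite semialgebraic set contains an arc, and a semialgebraic family of nonempty sets has a semialgebraic selection. The graph of a semialgebraic function lies in the zero set of a nonzero polynomial. A semialgebraic function of one variable is piecewise $C^1$. If it is positive for small $t>0$, it is asymptotic to $at^\rho$ as $t\downarrow0$, for some $a>0$ and rational $\rho$.

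**(A4) Testing** (Tsybakov, 2009, Chapter 2). The two error probabilities of any test sum to at least $1-\mathrm{TV}\ge\frac12\exp(-\mathrm{KL})$. For Gaussians with covariance $t^2I$ and means at distance $\delta$, one has $1-\mathrm{TV}=2\Phi(-\delta/(2t))$, where $\Phi$ is the standard normal distribution function.

**(A5) Finite observability** (cf. Petreczky et al., 2013). Place arbitrary $m\times m$ matrices on the edges and linear readers at the vertices. If a vector at $x$ gives zero response on every path of length at most $mv-1$, it gives zero response on every path. To see this, consider the subspaces with zero response up to length $k$. They decrease with $k$, and their values at $k$ determine their values at $k+1$. Unless all readers vanish, their total codimension starts at least at one and never exceeds $mv$.

The discounted seminorms below follow the construction of Rota & Strang (1960). Appendix B.6 uses the dominant-monomial argument familiar from Newton polygons.

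## B PROOF OF THE RATE THEOREM

A *system* of dimension $m\ge2$ consists of $M\in O(m)^E$ and readers $h_x\in\mathbb R^m$. Write

$$N_x^H(\xi)=\sup\{|h_y^\top M_p\xi|:\ p:x\to y,\ |p|\le H\}.$$

Lemmas B.1–B.3 hold on any finite multigraph. Their constants depend only on $v$ and $m$. In particular, they do not depend on the number of edges.

### B.1 GROWTH OF VISIBILITY ALONG A PATH

A *scale field* is a family of symmetric matrices $A_x\succeq0$ such that

$$\|A_yM_a\xi\|\le2\sqrt m\,\|A_x\xi\|\qquad(a:x\to y).\tag{6}$$

Let $s_{x,1}\ge\dots\ge s_{x,m}$ be the eigenvalues of $A_x$, with orthonormal eigenvectors $f_{x,i}$. Let $P_{x,k}$ project onto the span of $f_{x,k},\dots,f_{x,m}$.

Since $M_a$ is orthogonal, (6) and the min–max principle give $s_{y,k}\le2\sqrt m\,s_{x,k}$. Following a shortest path yields

$$s_{y,k}\lesssim s_{x,k}\quad\text{whenever }y\text{ is reachable from }x.\tag{7}$$

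**Lemma B.1 (Growth by direction).** *For a scale field, $H\ge1$ and a path $p:x\to y$ with $|p|\le H$,*

$$\|A_yM_pP_{x,k}\|\lesssim H^{k-1}s_{x,k},\qquad \|A_yM_p\xi\|\lesssim H^{m-1}\|A_x\xi\|.$$

*Proof.* We prove the first bound by induction on $k$. The case $k=1$ is (7).

Let $p=a_1\cdots a_N$ pass through $x_0,\dots,x_N$, and let $p_{>j}=a_{j+1}\cdots a_N$. Put $Z_0=P_{x_0,k}$ and $Z_j=P_{x_j,k}M_{a_j}Z_{j-1}$. Then $\|Z_j\|\le1$, and telescoping gives

$$M_pZ_0=Z_N+\sum_{j=1}^NM_{p_{>j}}(I-P_{x_j,k})M_{a_j}Z_{j-1}.$$

The first term satisfies $\|A_yZ_N\|\le s_{y,k}\lesssim s_{x,k}$. After multiplication by $A_y$, the $j$th summand has norm at most

$$\sum_{i<k}\|A_yM_{p_{>j}}f_{x_j,i}\|\,\|f_{x_j,i}^\top M_{a_j}P_{x_{j-1},k}\|.$$

By induction, the first factor is $\lesssim H^{i-1}s_{x_j,i}$. By (6) and (7),

$$s_{x_j,i}\|f_{x_j,i}^\top M_{a_j}P_{x_{j-1},k}\|\le\|A_{x_j}M_{a_j}P_{x_{j-1},k}\|\lesssim s_{x,k}.$$

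Each summand is therefore $\lesssim H^{k-2}s_{x,k}$, and there are at most $H$ of them. The second bound follows by expanding $\xi$ in the vectors $f_{x,k}$. □

**Lemma B.2 (Short paths determine the scales).** *Put $L_0=mv-1$. Every system has a scale field with*

$$|h_x^\top\xi|\le\|A_x\xi\|\lesssim N_x^{L_0}(\xi).\tag{8}$$

*Moreover, for $L_0\le H\le H'<\infty$,*

$$N_x^{H'}(\xi)\lesssim(H'/H)^{m-1}N_x^H(\xi).\tag{9}$$

*Proof.* Define $\nu_x(\xi)=\sup_{p:x\to y}2^{-|p|}|h_y^\top M_p\xi|$, where the endpoint $y$ is free. Then $\nu_y(M_a\xi)\le2\nu_x(\xi)$ on each edge $a:x\to y$. Rounding by (A1) gives a scale field and the first inequality in (8). It remains to prove $\nu_x\lesssim N_x^{L_0}$.

Suppose $\nu_x(\xi)=1$. Responses are bounded, so some path $p$ attains the supremum. Lemma B.1 gives

$$2^{|p|}=|h_y^\top M_p\xi|\lesssim(1+|p|)^{m-1}.$$

Thus $|p|\le L_1$ for a constant $L_1=L_1(v,m)$.

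Using pseudoinverses, change coordinates to

$$\widetilde M_a=A_yM_aA_x^+,\qquad\widetilde h_x=A_x^+h_x,\qquad\widetilde\xi=A_x\xi.$$

Their norms are at most $2\sqrt m$, $1$ and $\sqrt m$. Both $A_yM_a$ and $h_x^\top$ vanish on $\ker A_x$. Hence $\widetilde M_aA_x=A_yM_a$ and $\widetilde h_x^\top A_x=h_x^\top$, so all responses are unchanged.

If no uniform constant existed, there would be a sequence of such examples with $\nu_x(\xi)=1$ and $N_x^{L_0}(\xi)\to0$. In each example keep only the edges of the maximizing path. There are finitely many resulting patterns, so along a subsequence the retained graph and path are fixed. Along a further subsequence the bounded transformed data converge. The limit has zero response on all paths from $x$ of length at most $L_0$, and response of modulus at least one on $p$. This contradicts (A5) and proves (8).

For (9), put $b=\lfloor H/L_0\rfloor\ge H/(2L_0)$. Form a graph on the same vertices whose edges are the nonempty paths of length at most $b$. Its paths of length at most $L_0$ have original length at most $H$. Every original path of length at most $H'$ uses at most $\lceil H'/b\rceil\le3L_0H'/H$ new edges. Apply (8) and Lemma B.1 to this graph. □

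### B.2 EXTRAPOLATION FROM THE PRESCRIBED BANK

We prove Lemma 4.1(i). Write $\delta=\delta(T,S)$.

**Root coordinates.** Choose shortest paths $p_x:o\to x$, and set

$$\bar T_a=T_{p_y}^\top T_aT_{p_x},\qquad h_x=T_{p_x}^\top c.$$

Define $\bar S_a$ and $h'_x$ in the same way, and put $\Delta_a=\bar T_a-\bar S_a$. For $q:x\to y$ we have $h_y^\top\bar T_q=c^\top T_{p_xq}$. This row is in the bank when $|q|\le rv$, so it then differs from $h_y'^\top\bar S_q$ by at most $\delta$.

For $a:x\to y$ and $q:y\to y'$ with $|q|\le rv-1$, it follows that

$$\|h_{y'}^\top\bar T_q\Delta_a\|=\big\|(h_{y'}^\top\bar T_{aq}-h_{y'}'^\top\bar S_{aq})-(h_{y'}^\top\bar T_q-h_{y'}'^\top\bar S_q)\bar S_a\big\|\le2\delta.\tag{10}$$

Take the scale field of Lemma B.2 for the $r$-dimensional system $(\bar T,h)$. Then

$$\|A_y\Delta_a\|\lesssim\delta,\qquad\|h_x-h_x'\|\le\delta.\tag{11}$$

**Two kinds of edge.** Let $U=\bar S_a\bar T_a^\top$, so that $\Delta_a\Delta_a^\top=2I-U-U^\top$.

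If $\det U=1$, every nonzero eigenvalue of this matrix has even multiplicity. There is therefore a unit vector $\xi\perp f_{y,r}$ with $\|\xi^\top\Delta_a\|=\|\Delta_a\|$. By (11),

$$s_{y,r-1}\|\Delta_a\|\lesssim\delta.\tag{12}$$

If $\det U=-1$, call $a$ *reversing*. Then $\|\Delta_a\|=2$, and (11) gives $s_{y,r}\lesssim\delta$. By (7), the same bound holds at every vertex reachable from $y$.

**Telescoping.** Fix a root path $p=a_1\cdots a_N$ through $x_0,\dots,x_N$, with $N\le H$. Put $g_j=h_{x_N}^\top\bar T_{p_{>j}}$ and $F_x=P_{x,r}$. At $y=x_j$, Lemma B.1 and (8) give $\|g_jP_{y,k}\|\lesssim H^{k-1}s_{y,k}$ for every $k$. Consequently there is a row $\zeta_j$ with

$$g_j(I-F_y)=\zeta_jA_y,\qquad\|\zeta_j\|\lesssim H^{r-2},\qquad\|g_jF_y\|\lesssim\min\{H^{r-2}s_{y,r-1},\,H^{r-1}s_{y,r}\}.\tag{13}$$

In particular, $\|g_j(I-F_y)\Delta_{a_j}\|\lesssim H^{r-2}\delta$ for every $j$.

Let $j_0$ be the first reversing position, or $N+1$ if there is none. Set $\widetilde g_j=g_j$ for $j<j_0$, and $\widetilde g_j=g_j(I-F_{x_j})$ for $j\ge j_0$. We bound

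$$\varepsilon_j=\widetilde g_{j-1}-\widetilde g_j\bar S_a,\qquad a=a_j:x\to y.$$

If $j<j_0$, then $\varepsilon_j=g_j\Delta_a$. Its norm is $\lesssim H^{r-2}\delta$ by (12) and (13).

If $j=j_0$, then $\varepsilon_j=g_j(I-F_y)\Delta_a+g_jF_y\bar T_a$. Its norm is $\lesssim H^{r-1}\delta$, because $s_{y,r}\lesssim\delta$.

If $j>j_0$, then

$$\varepsilon_j=g_j(I-F_y)\Delta_a-g_j(I-F_y)\bar T_aF_x+g_jF_y\bar T_a(I-F_x).$$

Here $\|A_y\bar T_aF_x\|\lesssim s_{x,r}\lesssim\delta$, so the first two terms are $\lesssim H^{r-2}\delta$. For the third, orthogonality gives

$$\|F_y\bar T_a(I-F_x)\|=\sqrt{1-(f_{y,r}^\top\bar T_af_{x,r})^2}=\|(I-F_y)\bar T_aF_x\|.$$

Multiplied by $s_{y,r-1}$, this quantity is at most $\|A_y\bar T_aF_x\|\lesssim\delta$. By (13), the third term is also $\lesssim H^{r-2}\delta$.

Finally, $\widetilde g_0=c^\top T_p$ and $\|\widetilde g_N-h_{x_N}'^\top\|\lesssim H^{r-1}\delta$. Since products of $\bar S$ are orthogonal,

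$$\|c^\top(T_p-S_p)\|\le\sum_{j=1}^N\|\varepsilon_j\|+\|\widetilde g_N-h_{x_N}'^\top\|\lesssim H^{r-1}\delta.$$

**Doubling.** For the paired system in (1), $d_H=\sup_{\|e\|=1}N_o^H(Be)$. If $H\ge2rv$, (9) gives $d_{2H}\lesssim d_H$. If $L\le H<2rv$, the bound just proved gives $d_{2H}\lesssim\delta\lesssim d_H$. □

### B.3 QUADRATIC CERTIFICATES

Call a family of symmetric matrices $(Q_x)$ *$H$-admissible* if $Q_x\succeq h_xh_x^\top$ and $M_a^\top Q_yM_a\preceq(1+1/H)Q_x$ on every edge.

**Lemma B.3 (Constant loss at every horizon).** *Every $H$-admissible family satisfies $N_x^H(\xi)^2\le3\,\xi^\top Q_x\xi$. If $mv\le H\le\infty$, some $H$-admissible family satisfies $\xi^\top Q_x\xi\lesssim N_x^H(\xi)^2$ for all $x$ and $\xi$.*

*Proof.* The first claim follows by iterating the edge inequality, since $(1+1/H)^{|p|}\le3$ for $|p|\le H$.

For the second, first let $H$ be finite. Put $\lambda=(1+1/H)^{1/(m+2)}$ and fix $\epsilon>0$. Define norms

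$$\mu_x(\xi)=\max\Big\{\epsilon\|\xi\|,\ \sup_{p:x\to y}\lambda^{-|p|}|h_y^\top M_p\xi|\Big\}.$$

Since $\lambda^H\ge2^{1/(m+2)}$, the discount dominates the polynomial growth in (9). Thus

$$|h_x^\top\xi|\le\mu_x(\xi)\lesssim N_x^H(\xi)+\epsilon\|\xi\|.$$

Also $\mu_y(M_a\xi)\le\lambda\mu_x(\xi)$. The unit balls $K_x$ of these norms therefore satisfy $M_aK_x\subset\lambda K_y$.

Let $\Sigma_x=\int_{K_x}\xi\xi^\top d\xi$. Because $|\det M_a|=1$,

$$M_a\Sigma_xM_a^\top=\int_{M_aK_x}\xi\xi^\top d\xi\preceq\lambda^{m+2}\Sigma_y.$$

Inverting gives

$$M_a^\top\Sigma_y^{-1}M_a\preceq(1+1/H)\Sigma_x^{-1}.\tag{14}$$

Moreover, $\operatorname{vol}(K_x)\,\xi^\top\Sigma_x^{-1}\xi\asymp\mu_x(\xi)^2$. Both sides are invariant under linear changes of coordinates, so by (A1) it suffices to check this when $K_x$ lies between the balls of radii $1$ and $\sqrt m$. There it follows from monotonicity of the integrals.

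Along an edge, $\operatorname{vol}(K_x)\le\lambda^m\operatorname{vol}(K_y)$. Volumes in one component thus differ by a factor at most $\lambda^{mv}\le3$. With $z$ the base of the component of $x$, put

$$Q_x'=\operatorname{vol}(K_z)\Sigma_x^{-1}.$$

Then $\xi^\top Q_x'\xi\asymp\mu_x(\xi)^2$, and (14) gives the required inequality on internal edges. On edges between components, comparison with $\mu$ gives $M_a^\top Q_y'M_a\preceq C_1Q_x'$ for a constant $C_1\ge1$.

Let $j(x)<v$ be the largest number of component changes on a path from $x$. It is constant on components and drops by at least one on every edge between them. Hence $Q_x=C_0C_1^{j(x)}Q_x'$ is admissible for a sufficiently large constant $C_0$.

These families stay bounded as $\epsilon\downarrow0$, and any limit point has the asserted properties. For $H=\infty$, take a further limit point as $H\to\infty$, using $N_x^H\le N_x^\infty<\infty$. □

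*Proof of Lemma 4.1(ii).* Apply Lemma B.3 to the paired system. It gives $d_H\lesssim\gamma_H$ always, and $\gamma_H\lesssim d_H$ when $H\ge2rv$. The value $\gamma_H$ is nondecreasing in $H$. For $L\le H<2rv$, part (i) therefore gives

$$\gamma_H\le\gamma_{2rv}\lesssim d_{2rv}\lesssim\delta\lesssim d_H.\qquad\square$$

### B.4 SEPARATED RETURNS

For any orthogonal assignment $M$, let $\Gamma$ be the closure of the products of marked returns in a component. It is a compact group by (A2). On an internal edge,

$$M_{u_y}^{-1}M_aM_{u_x}=M_{u_yw_y}^{-1}M_{u_xaw_y}.$$

Multiplying along an internal path $p:x\to y$ shows that $M_{u_y}^{-1}M_pM_{u_x}\in\Gamma$. Thus $\Gamma$ contains every return at the base. Since $M_{u_xw_x}\in\Gamma$, we also obtain

$$M_p=M_{u_y}\,g\,M_{w_x}\quad\text{for some }g\in\Gamma.\tag{15}$$

**Lemma B.4 (Resolution in inverse-gap time).** *Let $U$ be an orthogonal tuple of dimension $k\le2r$, indexed by the marked returns. Suppose any two of its types, equal or not, have separation at least $\kappa\in(0,1]$. Then every $g$ in the compact group $\Gamma$ generated by $U$ has an expansion*

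$$g=\sum_w\lambda_wU_w,\qquad\sum_w|\lambda_w|\lesssim1,$$

*over words $w$ of length $\lesssim1/\kappa$ in the marked returns.*

*Proof.* Equip $\mathcal A=\operatorname{span}\Gamma$ with the Frobenius inner product. If $\dim\mathcal A=1$, then $\Gamma\subset\{\pm I\}$ and the empty word suffices. Otherwise fix $Y\in\mathcal A$ with $\|Y\|_F=1$.

In a suitable complex unitary basis, $g=\bigoplus_\rho I_{n_\rho}\otimes\rho(g)$ and $Y=\bigoplus_\rho I_{n_\rho}\otimes Y_\rho$, with inequivalent irreducibles $\rho$. Schur orthogonality for Haar probability gives

$$\int_\Gamma\langle Y,g\rangle^2dg=\sum_\rho\frac{n_\rho^2\|Y_\rho\|_F^2}{\dim\rho}\ge\frac1k.\tag{16}$$

Left multiplication by $U_\ell$ is an orthogonal operator $\mathsf L_\ell$ on $\mathcal A$. Apply Lemma B.3 to this one-vertex system with reader $Y$ and $H\ge4r^2$. We obtain an $H$-admissible operator $Q$ with

$$\langle Y,X\rangle^2\le\langle X,QX\rangle\lesssim\max_{|w|\le H}\langle Y,U_wX\rangle^2\le\|X\|_F^2.$$

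The operator $(1+1/H)Q-\mathsf L_\ell^\top Q\mathsf L_\ell$ is positive semidefinite and has trace $\operatorname{tr}Q/H$. Therefore

$$\|Q\mathsf L_\ell-\mathsf L_\ell Q\|_F\le2\operatorname{tr}Q/H\lesssim1/H.$$

Left multiplication on all matrices is a direct sum of copies of $U$, so every type of $\mathsf L$ is a type of $U$. Decompose $\mathcal A$ orthogonally into irreducibles. The map $Q\mapsto(\mathsf L_\ell Q-Q\mathsf L_\ell)_\ell$ splits into the maps defining $\operatorname{sep}$. Its positive singular values are thus at least $\kappa$.

The Haar average $\bar Q$ of the conjugates of $Q$ is the orthogonal projection of $Q$ onto the kernel of this map. Hence $\|Q-\bar Q\|_F\lesssim1/(\kappa H)$. By (16),

$$\langle I,\bar QI\rangle=\int_\Gamma\langle g,Qg\rangle\,dg\ge1/k.$$

For $H=C/\kappa$ with $C$ sufficiently large, it follows that $\langle I,QI\rangle\ge1/(2k)$. Consequently

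$$\max_{|w|\le H}|\langle Y,U_w\rangle|\gtrsim1$$

for every unit $Y\in\mathcal A$. By separation of convex sets, the convex hull of $\{\pm U_w:|w|\le H\}$ contains a ball of constant radius about zero in $\mathcal A$. Since $\|g\|_F=\sqrt k$, the expansion follows. □

*Proof of Lemma 4.1(iii).* A root path meets each component it visits in one contiguous segment, possibly empty. Write $p=p_0p_1p_2$, where $p_1:x\to y$ is the segment in $\mathcal C$.

Let $\Pi_T$ and $\Pi_S$ project onto the types of $T$ and $S$ that belong to $\mathcal F_{\mathcal C}(\tau)$. At most $r$ types are discarded from either model, and their subspaces are orthogonal. Hence every path $q$ from the base satisfies

$$\|c^\top T_q(I-\Pi_T)\|\le\sqrt r\,\tau,\qquad\|c^\top S_q(I-\Pi_S)\|\le\sqrt r\,\tau.\tag{17}$$

Apply (15) to $p_1$ and $M=T\oplus S$. Expand the restriction of $g$ to the range of $\Pi=\Pi_T\oplus\Pi_S$ by Lemma B.4, using the empty sum if $\Pi=0$. This gives returns $\ell$ of length $\lesssim1/\kappa(\tau)$ and coefficients $\lambda_\ell$ of bounded total mass.

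The remainder $g-\sum_\ell\lambda_\ell M_\ell$ has bounded norm, commutes with $\Pi$, and vanishes on the range of $\Pi$. Writing $\mathsf D(p)=c^\top(T_p-S_p)$ and using (17) with $q=u_yp_2$, we obtain

$$\Big\|\mathsf D(p)-\sum_\ell\lambda_\ell\,\mathsf D(p_0w_x\ell u_yp_2)\Big\|\lesssim\tau.$$

Repeat this replacement in each visited component. There are at most $v$ rounds, so the total coefficient mass stays bounded and the total error is $\lesssim\tau$. All final paths have length $\lesssim1/\kappa(\tau)$. Taking the supremum over $p$ proves the claim. □

### B.5 FROM DISTANCES TO DECISION RISK

**Proof of Theorem 4.2(a).** Fix $T,S\in\mathcal K$ and a root path whose unit task vectors $\xi=T_p^\top c$ and $\xi'=S_p^\top c$ differ. The fact $(\xi-\xi')/\|\xi-\xi'\|$ gives scores $\pm\|\xi-\xi'\|/2$. A decision on this query is a test between the models, so (A4) gives

$$\mathcal R_{n,H}\ge\tfrac12\,d_H(T,S)\,\Phi\big(-\delta(T,S)/(2t)\big).\tag{18}$$

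For $u\ge0$, integrating $\exp(-(u+x)^2/2)\ge\exp(-u^2-x^2)$ over $x\ge0$ gives $\Phi(-u)\ge\exp(-u^2)/(2\sqrt2)$. With Lemma 4.1(ii), this proves the lower bound in (2).

For the upper bound, choose finitely many models in $\mathcal K$ whose mean vectors form a $t$-net of the bounded set $\Psi(\mathcal K)$. Let $\widehat T$ be the one whose mean is nearest to $\overline Y$, with fixed tie-breaking. Then

$$\delta(\widehat T,T)\le t(1+2\|Z\|).$$

Answer each query with the sign predicted by $\widehat T$. Simultaneously for all queries of length at most $H$, regret is at most

$$d_H(\widehat T,T)\lesssim W_H(4t)\exp\big((1+2\|Z\|)^2/16\big).$$

The last factor has a finite expectation depending only on $D$. □

**Proof of Theorem 4.2(b).** On pairs from $\mathcal K$, Lemma 4.1 gives

$$\gamma_H\lesssim H^{r-1}\delta,\qquad\gamma_\infty\lesssim\tau+\kappa(\tau)^{1-r}\delta\quad\text{if }\kappa(\tau)>0.$$

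Substitution in (2) proves both upper bounds.

For the floor, suppose $\pi$ is absent from $S$ in component $\mathcal C$. We claim that

$$d_\infty(T,S)\ge a_{\mathcal C}(T,\pi).\tag{19}$$

Fix a root path $u$ to the base and a path $q$ from it. For every $g\oplus g'$ in the return group of $T\oplus S$,

$$\|c^\top T_q\,g\,T_u-c^\top S_q\,g'S_u\|\le d_\infty(T,S).$$

Multiply on the right by $T_u^\top g^\top P_\pi(T)$ and average over the group. The first term becomes $c^\top T_qP_\pi(T)$. The matrix $\int g'S_uT_u^\top g^\top$ intertwines the two return representations, so it vanishes on every copy of $\pi$. The second term is therefore zero, proving (19).

Now let $0\le\tau<\tau_*$. In some component there are distinct types $\pi_j$ with weight above $\tau$ in models $T^j\in\mathcal K$. Pass to a subsequence along which the models are Cauchy. For each $k$, choose $j>k$ such that $\pi_j$ is absent from $T^k$. These pairs have $\delta\to0$ and $d_\infty>\tau$. Equation (18) gives $\mathcal R_{n,\infty}\ge\tau/4$, and we let $\tau\uparrow\tau_*$.

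Finally, risk is nonincreasing in $n$, and $\kappa(\tau)>0$ for every $\tau>\tau_*$. Thus (3) gives the assertion about the limit. □

### B.6 SEMIALGEBRAIC CLASSES

We prove Theorem 4.2(c). Constants may now depend on the class and task.

By Lemma 4.1(i), $\delta=0$ implies $d_\infty=0$. By (19), models with equal means have the same visible types. A finite $\Psi(\mathcal K)$ therefore forces finitely many visible types, so the three cases are exclusive and exhaustive.

**Cases 1 and 2.** If $\Psi(\mathcal K)$ is a point, the risk is zero. If it is finite with least positive distance $\delta_0$, then $W_H(t)\asymp\exp(-\delta_0^2/t^2)$. This proves case 1.

If $\Psi(\mathcal K)$ is infinite, it contains an arc. For each small $t$, some pair then has $\delta=t$ and hence $d_H\gtrsim t$. Equation (18) gives $\mathcal R_{n,H}\gtrsim t$. In case 2, (3) with $\tau=0$ gives the matching bound.

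For case 3, define for real $H\ge L$

$$\omega(t,H)=\sup\{\gamma_H(T,S):T,S\in\mathcal K,\ \delta(T,S)\le t\}.$$

By (1) and (A3), this function is semialgebraic. It is nondecreasing in both variables. For small $t$, the preceding argument and Lemma 4.1 give

$$t\lesssim\omega(t,H)\lesssim\min\{1,H^{r-1}t\},\qquad\omega(t,2H)\lesssim\omega(t,H).\tag{20}$$

**Step 1: some visible eigenvalue moves.** Work in a component with infinitely many visible types. For a return $\ell$ at the base and a path $q$ from it, put

$$\Lambda_{\ell,q}=\{\lambda\in\mathbb C:\ T_\ell\xi=\lambda\xi,\ c^\top T_q\xi\ne0\text{ for some }T\in\mathcal K,\ \xi\in\mathbb C^r\}.$$

We show that one of these sets is infinite.

The subspace annihilated by all rows $c^\top T_q$ is invariant under returns. A visible type $\pi$ has, in some model, an irreducible copy not contained in that subspace. This copy meets the subspace only at zero, and the same holds after complexification. Every eigenvalue of $\pi(\ell)$ therefore lies in some $\Lambda_{\ell,q}$. By (A5), we may take $|q|\le rv-1$.

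If all the sets were finite, then for each $\ell$ the trace of $\pi(\ell)$ would take finitely many values over visible types. However, a type is determined by its traces on words of length at most $2r^2$ in the marked returns. Indeed, the span of $\pi(w)\oplus\pi'(w)$ stabilizes by that length. Equality of those traces gives equal characters on the joint return group, and (A2) applies. There would be finitely many visible types, a contradiction.

**Step 2: error grows at least linearly.** An infinite $\Lambda_{\ell,q}$ is a semialgebraic subset of the unit circle, so it contains an arc parametrized by $\lambda(s)=(1+is)/(1-is)$. Select witnesses $(T^s,\xi^s)$ semialgebraically, and restrict to an interval on which they are $C^1$. Fix an interior point $s_0$ and a root path $u$ to the base. Put

$$\zeta=(T_u^{s_0})^\top\xi^{s_0},\qquad b_0=c^\top T_q^{s_0}\xi^{s_0}\ne0.$$

For $s=s_0+\eta$ with small $\eta\ge0$, we have $T_u^s\zeta=\xi^s+O(\eta)$. Orthogonality gives

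$$c^\top T^s_{u\ell^kq}\zeta=\lambda(s)^kb_0+O(\eta),$$

uniformly in $k$. The arguments of $\lambda(s)$ and $\lambda(s_0)$ differ by order $\eta$.

For large $H$, choose $k\asymp\min\{H,1/\eta\}$ so that the path has length at most $H$ and the accumulated angle difference is at most one. Then, for constants $c_1,C_1>0$,

$$d_H(T^s,T^{s_0})\ge c_1\min\{1,H\eta\}-C_1\eta,\qquad\delta(T^s,T^{s_0})\le C_1\eta.$$

Take $\eta=t/C_1$ for large $H$, and use (20) for bounded $H$. For all small $t$ and all $H\ge L$, we obtain

$$\omega(t,H)\gtrsim\min\{1,Ht\}.\tag{21}$$

**Step 3: finitely many power laws.** Put $X=\log(1/t)$, $Y=\log(H/L)$ and $F(X,Y)=-\log\omega(t,H)$. Monotonicity and doubling give

$$|F(X,Y)-F(X,Y')|\lesssim1+|Y-Y'|.\tag{22}$$

By (A3), a nonzero polynomial vanishes at every point $(t,H,\omega(t,H))$. At each such point its two largest terms in absolute value have bounded ratio. Thus

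$$|iX+jY+kF(X,Y)|\lesssim1$$

for one of finitely many nonzero integer triples $(i,j,k)$.

For large $X$, triples with $j=k=0$ cannot occur. Those with $k=0\ne j$ can occur only when $Y$ lies in a bounded number of intervals of bounded length. A bounded increase of $Y$ avoids all these intervals, and by (22) changes $F$ by a bounded amount. There are consequently a finite set $\mathcal L$ of rational linear forms and a constant $C_2$ such that

$$\min_{\psi\in\mathcal L}|F(X,Y)-\psi(X,Y)|\le C_2\tag{23}$$

for all large $X$ and all $Y\ge0$.

**Step 4: one law on each sector.** Let $0=\beta_0<\dots<\beta_N=1$ consist of the endpoints and all $\beta\in(0,1)$ at which two distinct forms agree on $(1,\beta)$. These numbers are rational.

Fix a rational $\beta'\in(\beta_i,\beta_{i+1})$. Applying (A3) to $t\mapsto\omega(t,Lt^{-\beta'})$ gives $F(X,\beta'X)=\rho X+O(1)$. For large $X$, only one form $\psi_i$ can satisfy (23) on this ray, namely the form with $\psi_i(1,\beta')=\rho$.

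Consider the region $\beta_iX+C_3\le Y\le\beta_{i+1}X-C_3$. By taking $C_3$ and $X$ large, we can make any two distinct forms differ there by more than any prescribed constant. Move from $Y=\beta'X$ to any other point of the region with the same $X$, in steps of size at most one. By (22), the form satisfying (23) cannot change during a step. Hence $F=\psi_i+O(1)$ throughout the region.

Equation (22) extends this estimate to the closed sector $\beta_iX\le Y\le\beta_{i+1}X$. Adjacent forms have bounded difference on their common ray, so they agree there. Thus

$$F(X,Y)=X\phi(Y/X)+O(1)$$

for a continuous, piecewise linear $\phi$ on $[0,1]$ with rational coefficients. By (20) and (21), $\phi(1)=0$, and the formula persists for $Y\ge X$ with $\phi=0$ there. The same inequalities give the stated bounds on $\phi$. Monotonicity of $\omega$ shows that $\phi$ is nonincreasing.

**Step 5: the risk.** The function $X\phi(Y/X)$ is Lipschitz. We may therefore replace $\log(H/L)$ by $\log H$. For some $\rho_0\ge0$, we also obtain

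$$\omega(at,H)\lesssim a^{\rho_0}\omega(t,H)\qquad(a\ge1)$$

as long as $at$ is below a fixed small $t_0$. The estimate extends to $t\le t_0<at$, because $\omega(at,H)\lesssim1\lesssim\omega(t_0,H)$.

The Gaussian factor in $W_H$ absorbs this polynomial growth. Hence

$$\omega(t,H)\lesssim W_H(2t)\le W_H(4t)\lesssim\omega(t,H).$$

Equation (2) gives $\mathcal R_{n,H}\asymp\omega(t,H)$, which proves (4). The case $H=\infty$ follows by monotonicity.

The bounds on $\phi$ place its first zero $1/\alpha$ in $[1/(r-1),1]$, and that zero is rational. Piecewise linearity gives $\phi(\beta)\asymp(1/\alpha-\beta)_+$. The risk therefore tends to zero exactly when $\alpha^{-1}\log(1/t)-\log H\to\infty$. This is (5). □

## C CONSTRUCTIONS AND CONSEQUENCES

### C.1 THE CHAIN

After a fixed change of basis, assume $c=e_1$. For $0\le\tau\le1$, let $K_\tau$ be the skew-symmetric tridiagonal matrix with superdiagonal $(\tau,1,\dots,1)$. Define

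$$U_{s,\tau}=(I+sK_\tau/2)(I-sK_\tau/2)^{-1}\in SO(r),\qquad J=\operatorname{diag}(1,\dots,1,-1).$$

For $k\ge1$, write $((1+x/2)/(1-x/2))^k=\sum_jb_j(k)x^j$. Coefficientwise comparison with $\exp(kx)$ and $(1-x)^{-k}$ gives $k^j/j!\le b_j(k)\le k^j$.

The $(1,r)$ entry of $K_\tau^j$ is zero for $j<r-1$, equals $\tau$ for $j=r-1$, and has modulus at most $\tau2^{j-1}$ for $j\ge r$. The term $j=r-1$ therefore dominates when $ks$ is small. For a constant $c_r>0$ and $U=U_{s,\tau}$,

$$\|e_1^\top\big(U^k-(JUJ)^k\big)\|=2|(U^k)_{1r}|\asymp\tau(ks)^{r-1}\qquad(1\le k\le c_r/s).\tag{24}$$

Write $U_s=U_{s,1}$, and fix a sufficiently small $s_0\le c_r/L$.

### C.2 PROOF OF PROPOSITION 4.3

**The full class.** Choose an edge on a simple directed cycle. Let $T$ assign $U_s$ to it, let $S$ assign $JU_sJ$, and put the identity on all other edges. For every integer $1\le k\le H/(2v)$, a root path of length at most $H$ uses that edge exactly $k$ times. For $s\le s_0$, (24) gives

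$$\delta(T,S)\lesssim s^{r-1},\qquad d_H(T,S)\gtrsim\min\{1,Hs\}^{r-1}.$$

Take $s=\min\{s_0,t^{1/(r-1)}\}$ in (18). This proves the lower bound in (a). The upper bound follows from Theorem 4.2(b), since regret is at most one.

**The separation exponent.** On one loop, the singular values defining $\operatorname{sep}$ are distances between eigenvalues of the two types. The matrix $K_1$ has the distinct eigenvalues $2i\cos(j\pi/(r+1))$, $1\le j\le r$. The class $\{U_s,JU_sJ\}$ therefore has $\kappa(0)\gtrsim s$. At $t=s^{r-1}$, its risk is bounded below by a positive constant, by (18) and (24). A smaller exponent in (3) would force this risk to vanish as $s\to0$.

**Intermediate all-path rates.** Let $r$ be odd. The matrix $K_0$ has a simple zero eigenvalue and distinct nonzero eigenvalues $2i\cos(j\pi/r)$, $1\le j<r$. These gaps persist for small $\tau$, and $K_\tau$ remains singular because its size is odd. Since $\|K_\tau e_1\|=\tau$, the vector $e_1$ lies within $O(\tau)$ of $\ker K_\tau$. Every nontrivial type of $U_{s,\tau}$ or $JU_{s,\tau}J$ thus has weight $O(\tau)$.

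Put $s_j=A^{-j}$ and $\tau_j=s_j^{1/b}$, and take the compact class

$$\mathcal K=\{I\}\cup\{U_{s_j,\tau_j},\ JU_{s_j,\tau_j}J:\ j\ge j_0\}.$$

The nonzero eigenangles at level $j$ have magnitude $\asymp s_j$ and mutual gaps $\gtrsim s_j$. For sufficiently large $A$ and $j_0$, all distinct eigenangles at levels up to $j$, including zero, are separated by $\gtrsim s_j$. A nontrivial type of weight above $\tau$ requires $\tau_j\gtrsim\tau$. Hence $\kappa(\tau)\gtrsim\tau^b$, and (3) gives the upper bound in (b).

By (24), the pair at level $j$ has $\delta\lesssim\tau_j^{1+b(r-1)}$ and $d_\infty\gtrsim\tau_j$. Choose the first $j$ with $\tau_j^{1+b(r-1)}\le t$. Equation (18) gives the matching lower bound.

**Every rational horizon exponent.** Give the root one loop and one edge to a sink. Listing the loop matrix first, let $\mathcal K$ consist of

$$T^s=(U_s,I),\qquad S^s=(JU_sJ,\ U_{s^\alpha}),\qquad0\le s\le s_0.$$

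This class is compact and semialgebraic. Since $\alpha\le r-1$, (24) gives $\delta(T^s,S^s)\lesssim s^\alpha$ and $d_{1/s}(T^s,S^s)\gtrsim1$. The risk is bounded below at $H=t^{-1/\alpha}$. The class is therefore in case 3, with $\phi(1/\alpha)=0$.

Conversely, consider a pair with $\delta\le t\le1$. For small $s_0$, we have $\|e_1^\top(U_s-U_{s'})\|\asymp|s-s'|$. If the pair lies in one family, the loop observation gives $|s-s'|\lesssim t$. If the pair is $(T^s,S^{s'})$, the exit observation gives $s'\lesssim t^{1/\alpha}$, and the loop observation gives $s\lesssim s'+t$.

In either case all edge matrices differ by $O(t^{1/\alpha})$. Telescoping gives $\omega(t,H)\lesssim Ht^{1/\alpha}$. Thus $\phi(\beta)>0$ for $\beta<1/\alpha$, which proves (c). □

### C.3 PROOF OF COROLLARY 4.4

For (a), every permitted query has means differing by at most $d_{L'}(T,S)$. The chain rule for relative entropy and Lemma 4.1(i) give

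$$\mathrm{KL}\le\frac{N\,d_{L'}(T,S)^2}{2\sigma^2}\lesssim\frac{N(L')^{2r-2}\delta(T,S)^2}{\sigma^2}.$$

Repeat the proof of (18), using the bound $\frac12\exp(-\mathrm{KL})$ from (A4). Then apply Lemma 4.1(ii) and take the supremum over pairs.

For (b), uniform observability and (10) give $\|\Delta_a\|\le2\delta/s_*$. Telescoping in root coordinates yields $d_H\le(1+2H/s_*)\delta$. Equation (2) gives $\mathcal R_{n,H}\lesssim Ht$, and (21) supplies the matching lower bound. □
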